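\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\def\R{\mathbb{R}}
\def\cL{\mathcal{L}}
\def\cS{\mathcal{S}}
\def\cR{\mathcal{R}}
\def\cP{\mathcal{P}}
\def\cD{\mathcal{D}}
\def\cN{\mathcal{N}}
\def\cT{\mathcal{T}}
\def\eps{\varepsilon}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Sym}{Sym}

\begin{document}
\title{Which Maps Between Level Sets Come From a Gradient Flow?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Arias-Castro and Qiao showed that the gradient flow of a $C^2$ density maps one level set diffeomorphically onto another when no critical value intervenes. We examine how far this conclusion can be improved. Fix a smooth density on $\R^d$, $d\ge2$, vanishing at infinity, and two such levels. Modify the density between these levels, within the class $C^r$ and without creating critical points. If $r>2$ is not an integer, or $r=\infty$, the maps obtained are exactly the $C^{r-1}$ diffeomorphisms pseudo-isotopic to the original one. The modification can be confined to an arbitrarily thin band of levels, and can preserve the cluster tree up to an isomorphism that respects levels and probabilities. In the plane this holds for every $r\ge2$. In contrast, if $d\ge3$ and $r\ge3$ is an integer, a generic $C^{r-1}$ diffeomorphism between the two level sets is not the flow map of any $C^r$ density. The case $r=2$, $d\ge3$ is left open.

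\medskip\noindent
{\em Keywords and phrases:} level sets; cluster tree; gradient flow; pseudo-isotopy; controllability; Ornstein non-inequality
\end{abstract}

\section{INTRODUCTION}

Two nonparametric definitions of a cluster were put forward in 1975. Hartigan \cite{hartigan} took the clusters to be the connected components of the upper level sets of the density, which inclusion arranges into the cluster tree. Fukunaga and Hostetler \cite{fukunaga} grouped together the points whose gradient ascent lines end at the same mode.

\paragraph{Moving between level sets}
Arias-Castro and Qiao \cite{AQ1} connected these definitions. For a $C^2$ density with no critical value in $[t,s]$, they proved that following the gradient lines gives a diffeomorphism from the level set at $t$ to the level set at $s$ \cite[Th 4.6, Th 7.2]{AQ1}. We call it the {\em flow map}. Infinitesimally it agrees with metric projection, and successive projections onto level sets converge to the gradient lines \cite{AQ2}. It is then natural to ask whether the flow map is anything more than a diffeomorphism. One might expect so, because gradient fields are special among vector fields, and because the map is a limit of nearest-point maps.

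\paragraph{Prescribing the map}
If the Riemannian metric may be changed, it is classical that the flow map can be altered by any isotopy \cite[Lem 4.7]{milnor}. In clustering the metric is Euclidean, and only the density may vary. Level sets have been designed to make gradient lines spiral \cite{bolte,DHL}. Closer to our question are results on generating diffeomorphisms from a restricted family. Agrachev and Caponigro \cite{AC} treat families of vector fields that are stable under multiplication by functions, which gradient fields are not. Plakhov, Tabachnikov and Treschev \cite{PTT} realize maps between wave fronts in $\R^3$ using mirrors, and ask how many gradient diffeomorphisms are needed to factor a given diffeomorphism. Abdelgalil and Georgiou showed that gradient flows on a fixed closed manifold generate a dense subgroup of the smooth diffeomorphisms isotopic to the identity \cite{AG1}, and then that each of these is a finite composition of optimal transport maps \cite{AG2}. Our problem differs in that a single function has to do all the work, with level sets that are nested and fit between two given hypersurfaces. We also ask for its exact smoothness.

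\paragraph{Integer smoothness}
For the prescribed Jacobian equation, solutions gain a full derivative in H\"older classes \cite{DM}, but not for merely continuous data \cite{BK,mcmullen}. The same failure occurs for the divergence equation \cite{preiss,mcmullen}, where it is tied to Ornstein's non-inequality \cite{ornstein}. We will find a dichotomy of this kind for flow maps.

\paragraph{Contribution}
The flow map of a $C^r$ density is of class $C^{r-1}$ and lies in a prescribed pseudo-isotopy class. We decide whether these conditions are sufficient for all $r\in[2,\infty]$ and $d\ge2$, except when $r=2$ and $d\ge3$. They are sufficient when $r$ is not an integer (Theorem~\ref{thm:all}) and when $d=2$ (Theorem~\ref{thm:plane}), so that nothing else can be added to the conclusion of \cite{AQ1} in these cases. When $d\ge3$ and $r\ge3$ is an integer, flow maps have an additional regularity property that a generic $C^{r-1}$ diffeomorphism lacks (Theorem~\ref{thm:few}).

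\paragraph{Setting}
Throughout, $d\ge2$, $n:=d-1$, and `smooth' means $C^\infty$. We fix a smooth reference density $f$ on $\R^d$ that tends to zero at infinity, and levels $0<t<s<\max f$ such that $\cS:=\{t\le f\le s\}$ contains no critical point. We write $\cL_\tau:=\{f=\tau\}$ and $M:=\cL_t$. For an integer $k$ and $0<\alpha<1$, $C^{k+\alpha}$ is the usual H\"older class. The $C^\rho$ norm is denoted $\|\cdot\|_\rho$. We count $\infty$ as a non-integer.

\section{THE FLOW MAP BETWEEN TWO LEVEL SETS}

Let $I\subset(t,s)$ be an open interval. A {\em modification of $f$ over $I$} is a $C^2$ function $g$ that has no critical point in $\{f\in I\}$ and coincides with $f$ outside a compact subset of $\{f\in I\}$. Since $g$ has no local extremum there, $\{g\in I\}=\{f\in I\}$. In particular, $\cL_t$ and $\cL_s$ are level sets of $g$. As in \cite{AQ1}, we parameterize the gradient lines by the level,
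\[
\zeta^g_x(0)=x,\qquad \dot\zeta^g_x=\frac{\nabla g(\zeta^g_x)}{|\nabla g(\zeta^g_x)|^2},
\]
and define the flow map $\psi_g:\cL_t\to\cL_s$ by $\psi_g(x):=\zeta^g_x(s-t)$. The set we want to describe is
\[
\cR^r:=\{\psi_g: g \text{ is a $C^r$ density and a modification of $f$ over } (t,s)\}.
\]

A smooth diffeomorphism $\sigma$ of $M$ is {\em pseudo-isotopic to the identity} if some smooth diffeomorphism of $M\times[0,1]$ equals the identity near $M\times\{0\}$ and $\sigma\times{\rm id}$ near $M\times\{1\}$. For $\rho\ge1$, let $\cP^\rho$ be the set of $C^\rho$ diffeomorphisms $\phi:\cL_t\to\cL_s$ such that $\psi_f^{-1}\circ\phi$ is isotopic, through $C^1$ diffeomorphisms, to such a $\sigma$. We say that these maps are pseudo-isotopic to $\psi_f$.

\begin{prp}\label{prp:nec}
For every $r\in[2,\infty]$, we have $\cR^r\subset\cP^{r-1}$.
\end{prp}

\begin{rem}
Isotopic maps are pseudo-isotopic. The converse holds when $M$ is simply connected and $n\ge5$ \cite{cerf}, but fails for tori of high dimension \cite{hatcher}, which do occur as level sets. Neither of these two results is used below.
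\end{rem}

\section{WHICH DIFFEOMORPHISMS ARE FLOW MAPS}

\subsection{Non-integer smoothness: the necessary conditions suffice}

We say that two densities have {\em equivalent cluster trees} if there is a bijection between their clusters that preserves level, inclusion, volume and probability.

\begin{thm}\label{thm:all}
If $r\in(2,\infty]$ is not an integer, then $\cR^r=\cP^{r-1}$. More precisely, for every $\phi\in\cP^{r-1}$ and every nonempty open interval $I\subset(t,s)$, there is a $C^r$ density $g$, which is a modification of $f$ over $I$, such that $\psi_g=\phi$ and the cluster trees of $f$ and $g$ are equivalent.
\end{thm}

The map is attained exactly, with no loss of derivatives. Note that $|g-f|$ is bounded by the length of $I$, which is arbitrary. Also, $I$ may avoid any given finite grid of levels. The successive projections along that grid are then the same for $f$ and $g$, while the flow map of $g$ is any member of $\cP^{r-1}$ we like.

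\begin{rem}
In the plane the theorem also holds for integer $r$, including the value $r=2$ assumed in \cite{AQ1}. See Theorem~\ref{thm:plane} in Section~\ref{sec:finer}.
\end{rem}

\subsection{Integer smoothness: a further obstruction}

From dimension three on, the restriction on $r$ cannot be removed.

\begin{thm}\label{thm:few}
Let $d\ge3$ and let $r\ge3$ be an integer. Consider all $C^r$ functions on a neighborhood of $\cS$ that equal $t$ on $\cL_t$, equal $s$ on $\cL_s$, and have no critical point in $\cS$. Their flow maps form a meagre subset of the space of $C^{r-1}$ diffeomorphisms from $\cL_t$ to $\cL_s$, with the $C^{r-1}$ topology. In particular, $\cR^r$ is meagre in $\cP^{r-1}$.
\end{thm}

The set $\cP^{r-1}$ is open in a complete metric space, so by Baire's theorem the maps that are not flow maps are dense in it. For example, take two level spheres of the standard normal density in $\R^3$. Some $C^2$ diffeomorphisms between them, arbitrarily $C^2$-close to the radial map, are not flow maps of any $C^3$ density. Yet by Theorem~\ref{thm:all}, each is the flow map of a $C^{3-\eps}$ density for every $\eps\in(0,1)$.

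The obstruction is explicit. A certain derivative of order $r-1$ of a flow map splits into two continuous terms, each of which is insensitive to fast oscillations in prescribed directions (Lemma~\ref{lem:hidden}).

\section{DISCUSSION}

The results of \cite{AQ1,AQ2} show that the full family of level sets determines the gradient lines. Theorem~\ref{thm:all} shows how much freedom remains if one knows only the abstract tree, its probabilities, and the level sets outside a thin band. Taking $\phi=\psi_f\circ\sigma^{-1}$ moves the trace on $\cL_t$ of every basin of attraction by $\sigma$, which can be any smooth diffeomorphism isotopic to the identity. This does not conflict with the consistency results of \cite{AQ2}, as we give no bound on the derivatives of $g$ that is uniform in $I$.

We have not settled the case $r=2$, $d\ge3$. There we obtain only
\[
\textstyle\bigcup_{\alpha>0}\cP^{1+\alpha}\subset\cR^2\subset\cP^1 .
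\]
Any further property of flow maps of $C^2$ densities must therefore be shared by all members of $\cP^1$ with a H\"older continuous derivative. The proof of Theorem~\ref{thm:few} does not apply because it differentiates the Jacobian matrix of the flow, which is merely continuous when $r=2$.

\section{PROOFS}

\subsection{Preliminaries}

Let $\Diff_0(M)$ be the group of smooth diffeomorphisms of $M$ isotopic to the identity, with the $C^\infty$ topology. We use the following standard facts \cite{hirsch}: diffeomorphisms can be approximated by smooth ones, $C^1$-close diffeomorphisms are isotopic, and smooth diffeomorphisms that are $C^1$-isotopic are smoothly isotopic.

\paragraph{Flow coordinates}
For a modification $g$, we call $\Psi_g:=\psi_f^{-1}\circ\psi_g$ its {\em transfer map}. It is a diffeomorphism of $M$. If $g_1,g_2$ are modifications over disjoint intervals $I_1<I_2$, then $g_1+g_2-f$ is a modification with transfer map $\Psi_{g_2}\circ\Psi_{g_1}$. We call this {\em stacking}. The fact that $f$ integrates to one is used only in a final normalization. Until then, any smooth modification may play the role of $f$.

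We identify $M\times[t,s]$ with $\cS$ through $(x,\tau)\mapsto\zeta^f_x(\tau-t)$. Then $f=\tau$, and the Euclidean metric is $|\nabla f|^{-2}d\tau^2+\gamma_\tau$ for some metrics $\gamma_\tau$ on $M$. If $\partial_\tau g>0$, the gradient lines of $g$ are thus the graphs of the solutions of
\begin{equation}\label{ode}
\frac{dx}{d\tau}=\frac{A_\tau\,d_xg}{\partial_\tau g},\qquad A_\tau:=|\nabla f|^{-2}\gamma_\tau^{-1},
\end{equation}
and $\Psi_g$ is the solution map of \eqref{ode} from $t$ to $s$. In a chart of $M$, $A$ is a smooth positive definite matrix field, and we put $(\dv A)_i:=\sum_{j\le n}\partial_jA_{ij}$.

\paragraph{Operators that preserve supports}
Say that a linear operator has {\em gain $j$} if it and all its iterated commutators with partial derivatives are bounded from $C^\rho$ to $C^{\rho+j}$ for every finite non-integer $\rho>0$. When needed, functions of $x\in\R^n$ are regarded as functions of $(x,\tau)\in\R^d$. Multiplication by a smooth compactly supported function has gain $0$. So does multiplication by some $\chi(\tau)\in C_c^\infty(\R)$ followed by integration over $(-\infty,\tau)$ or over $\R$. Gains add under composition, and differentiating the output lowers a positive gain by one.

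The next lemma is the classical construction behind Bogovski\u{\i}'s operator \cite{bogovskii}.

\begin{lem}\label{lem:kernel}
Let $K\subset\R^m$ be compact and convex with nonempty interior. There are finitely many $\chi_\nu\in C_c^\infty$, summing to one near $K$, and compactly supported kernels $k_0^\nu,\dots,k_m^\nu$, such that
\[
\delta_0=k_0^\nu+\sum_{i=1}^m\partial_ik_i^\nu,\qquad (K\cap\supp\chi_\nu)+\supp k_i^\nu\subset K .
\]
The kernel $k^\nu_0$ is smooth, and convolution with each $k_i^\nu$ has gain $1$.
\end{lem}

\begin{proof}
Fix a ball $B(o,2\eps)\subset K$, and let $x_0\in K$. By convexity, $x+[0,1]\cdot B(o-x_0,\eps)\subset K$ for all $x\in K\cap B(x_0,\eps)$. The set $[0,1]\cdot B(o-x_0,\eps)$ contains all short enough vectors with direction in some open subset of the unit sphere. Take a smooth $\vartheta$ with integral one supported in that subset, and a cutoff $\chi$ with small support, equal to one near $0$. Put
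\[
k_i(y):=\chi(|y|)\,\vartheta(y/|y|)\,y_i|y|^{-m}\quad(i\ge1),\qquad
k_0(y):=-\chi'(|y|)\,\vartheta(y/|y|)\,|y|^{1-m}.
\]
The identity follows from $\dv(\vartheta(y/|y|)\,y|y|^{-m})=\delta_0$. The Fourier transform of $k_i$ is a symbol of order $-1$, so convolution with $k_i$ maps $C^\rho$ to $C^{\rho+1}$ \cite[Ch VI, Sec 5.3]{stein}, and it commutes with derivatives. Finally, cover $K$ by finitely many balls $B(x_0,\eps)$ and take a partition of unity.
\end{proof}

Setting $T_iv:=\sum_\nu k_i^\nu*(\chi_\nu v)$, we obtain, for $v$ supported in $K$,
\begin{equation}\label{decomp}
v=T_0v+\sum_{i\ge1}\partial_iT_iv,\qquad \supp T_iv\subset K .
\end{equation}

\subsection{Proof of Proposition~\ref{prp:nec}}

The field $\nabla g/|\nabla g|^2$ is $C^{r-1}$ on $\cS$, so $\psi_g$ and its inverse are $C^{r-1}$. Mollifying $g-f$ gives a smooth modification $\tilde g$ that is $C^2$-close to $g$. Then $\Psi_{\tilde g}$ is $C^1$-close, hence isotopic, to $\Psi_g$. In flow coordinates, $(x,\tau)\mapsto\zeta_x^{\tilde g}(\tau-t)$ is a smooth diffeomorphism of $M\times[t,s]$. It equals the identity near $\tau=t$ and $\Psi_{\tilde g}\times{\rm id}$ near $\tau=s$. \qed

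\subsection{Proof of Theorem~\ref{thm:all}}

We first attain maps approximately. We use this to build a modification at which the linearized problem is solvable, and then remove the remaining error by a fixed point argument.

\begin{lem}\label{lem:dense}
For every $I$, each element of $\Diff_0(M)$ is a $C^\infty$ limit of transfer maps of smooth modifications over $I$.
\end{lem}

\begin{proof}
Fix $\tau_0\in I$. In this proof, $\nabla$ and $\langle\cdot,\cdot\rangle$ refer to the metric $A_{\tau_0}^{-1}$ on $M$, and $e^X$ is the time-one map of a vector field $X$.

Choose nonnegative $\omega,\chi,\varrho\in C_c^\infty(0,1)$ with $\int\omega=\int\varrho=1$, with $\chi=1$ near $\supp\omega$, and with $\supp\varrho\cap\supp\chi=\emptyset$. For small $\delta>0$, define $b$ by
\[
b(0)=0,\qquad b'=\frac{\delta^3}{\omega+\delta^3}+c_\delta\varrho,
\]
where $c_\delta\ge0$ is such that $b(1)=1$. Then $b(y)=y$ near $0$ and near $1$. Given $a\in C^\infty(M)$ and $\tau_1\in I$, put
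\[
g(x,\tau_1+\delta y):=\tau_1+\delta b(y)+\delta^2\chi(y)a(x),\qquad 0\le y\le1,
\]
and $g:=f$ elsewhere. We have $\partial_\tau g=b'+\delta\chi'a$. This is positive for small $\delta$, because $\chi'=0$ on $\supp\omega$ and $b'\ge1$ elsewhere. Equation \eqref{ode} becomes
\[
\frac{dx}{dy}=\Big(\omega(y)+\frac{\delta^3\chi(y)}{1+\delta\chi'(y)a(x)}\Big)A_{\tau_1+\delta y}\,da .
\]
Hence $\Psi_g\to e^{\nabla a}$ in $C^\infty$ as $\delta\to0$ and $\tau_1\to\tau_0$. By stacking, we can approximate every element of the closed group $G$ generated by the maps $e^{\nabla a}$.

The equality $G=\Diff_0(M)$ is proved in \cite{AG1}; here is a short argument. Let $\mathfrak g$ be the closed set of smooth vector fields whose flows lie in $G$. It is a vector space by the product formula $e^{X+Y}=\lim_k(e^{X/k}e^{Y/k})^k$. It is invariant under push-forward by $G$, hence closed under brackets. It therefore contains $[\nabla a,\nabla(a^2/2)]=|\nabla a|^2\nabla a$ and, by polarization,
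\[
S(a,b,c):=\langle\nabla a,\nabla b\rangle\nabla c+\langle\nabla b,\nabla c\rangle\nabla a+\langle\nabla c,\nabla a\rangle\nabla b
\]
for all $a,b,c\in C^\infty(M)$. So it contains $S(a,a,ac)-S(a,a^2/2,c)=3c|\nabla a|^2\nabla a$. Taking $c$ supported in a chart and $a$ equal to a coordinate near $\supp c$, we find that $\mathfrak g$ contains every smooth field. Finally, any element of $\Diff_0(M)$ is generated by a time-dependent field, and is thus a limit of products of maps $e^X$.
\end{proof}

Let $D$ be a closed ball in a chart of $M$. We say that $A$ is {\em rich} on $D\times[\tau_-,\tau_+]$ if, for each $x\in D$, the pairs $(A,\dv A)(x,\tau)$ with $\tau_-<\tau<\tau_+$ span $\Sym_n\times\R^n$. Here $\Sym_n$ is the space of symmetric matrices. Fix such balls $D_1,\dots,D_J$ whose interiors cover $M$.

\begin{lem}\label{lem:rich}
For every $I$, there are a smooth modification $f_0$ over $I$ and disjoint compact intervals $I_1<\dots<I_J$ in $I$ such that the tensor $A^{f_0}$, defined as in \eqref{ode} with $f_0$ in the role of $f$, is rich on each $D_j\times I_j$.
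\end{lem}

\begin{proof}
Fix $\tau_0\in I$, write $A:=A_{\tau_0}$, and let $\sigma^*A:=(D\sigma)^{-1}(A\circ\sigma)(D\sigma)^{-\top}$. Fix a point of $D_j$, which we take as the origin. We claim that the pairs $(\sigma^*A,\dv\sigma^*A)(0)$, $\sigma\in\Diff_0(M)$, span $\Sym_n\times\R^n$.

The germ of $\sigma$ at $0$ can be any orientation-preserving germ fixing $0$. For $v\ne0$, take $\sigma(y)=y+\frac12(v\cdot y)^2e$ with $e:=A(0)v$. Then
\[
\sigma^*A=A-2(v\cdot y)ee^\top+O(|y|^2).
\]
Comparing with $\sigma={\rm id}$, the span contains $(0,(v\cdot e)e)$. As $v\cdot e>0$, it contains $\{0\}\times\R^n$. Linear germs give all positive definite matrices as first components, and the claim follows.

By compactness, finitely many $\sigma_1,\dots,\sigma_L$ suffice for all $j$ and all points of $D_j$. Spanning persists if each $\sigma_l$ is replaced by a $C^2$-close map and each occurrence of $\tau_0$ by a nearby level. Now, if $f_0=f$ near $\cL_\tau$, then $A^{f_0}_\tau=\sigma^*A_\tau$, where $\sigma$ is the transfer map of the part of $f_0$ below $\tau$. Using Lemma~\ref{lem:dense}, stack $JL$ modifications close to $\tau_0$, separated by gaps, whose cumulative transfer maps approximate the list $\sigma_1,\dots,\sigma_L$ repeated $J$ times. Choose $I_j$ to contain in its interior one level from each gap of the $j$th repetition.
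\end{proof}

In the next two lemmas, $K:=D\times[\tau_-,\tau_+]\subset\R^d$, and $A$ is rich on $K$. We extend $A$ from a neighborhood of $K$ to a smooth compactly supported field of symmetric matrices.

\begin{lem}\label{lem:linear}
There is an operator $R$ of gain $1$ such that, for $p:\R^n\to\R^n$ H\"older continuous and supported in $D$, the function $Rp$ is supported in $K$ and $\int A\nabla_x(Rp)\,d\tau=p$.
\end{lem}

\begin{proof}
Let $\mathbf a:=(A,\dv A)$, and let $\varrho(\tau)\ge0$ be smooth and positive exactly on $(\tau_-,\tau_+)$. By richness, the Gram matrix $\Gamma(x):=\int\varrho\,\mathbf a\otimes\mathbf a\,d\tau$ is invertible near $D$. For constant $(B,v)\in\Sym_n\times\R^n$, let $b:=\varrho\,\langle\mathbf a,\Gamma^{-1}(B,-v)\rangle$, cut off in $x$ outside a neighborhood of $D$. Near $D$ we have $\int bA\,d\tau=B$ and $\int b\dv A\,d\tau=-v$. Taking the divergence of the first identity gives $\int A\nabla_xb\,d\tau=v$. Hence, for a function $y(x)$ supported in $D$,
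\[
\int A\nabla_x(by)\,d\tau=B\nabla y+vy .
\]
It remains to write $p$ as a finite sum of terms $B\nabla y+vy$, each $y$ being supported in $D$ and obtained from $p$ by an operator of gain $1$.

Applying \eqref{decomp} twice, on $D$, gives
\[
p_i=\Big(T_0p_i+\sum_j\partial_jT_0T_jp_i\Big)+\sum_{j,k}\partial_j\partial_kT_kT_jp_i .
\]
The first group gives terms $vy$, since $T_0$ is smoothing. For the second, let $(\mathbf e_i)$ be the standard basis and $B_{ij}:=\mathbf e_i\mathbf e_j^\top+\mathbf e_j\mathbf e_i^\top$. We use the identity
\[
2\,\mathbf e_i\,\partial_j\partial_kh=B_{ij}\nabla\partial_kh+B_{ik}\nabla\partial_jh-B_{jk}\nabla\partial_ih
\]
with $h=T_kT_jp_i$, noting that $T_kT_j$ has gain $2$.
\end{proof}

\begin{lem}\label{lem:local}
Let $0<\beta<\alpha<1$. There is $\delta>0$ such that the following holds. If $w:\R^n\to\R^n$ is supported in $D$ and $\|w\|_{1+\beta}\le\delta$, there is $\xi\in C^{2+\beta}$ supported in $K$, with $\partial_\tau\xi>-1$, such that \eqref{ode} with $g=\tau+\xi$ takes $x$ at $\tau_-$ to $x+w(x)$ at $\tau_+$. Moreover, for every integer $m\ge0$, if $w\in C^{m+1+\alpha}$ then $\xi\in C^{m+2+\alpha}$.
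\end{lem}

\begin{proof}
Our unknowns are the trajectories and the gradient of $\xi$ along them. We seek $W:\R^d\to\R^n$ and $P=(P',P_d):\R^d\to\R^n\times\R$, with $P$ supported in $K$. We identify $\R^d$-valued functions with 1-forms, and a prime denotes the first $n$ components. Put $z:=(W,P)$ and $\Theta(x,\tau):=(x+W(x,\tau),\tau)$. We will arrange that
\begin{equation}\label{system}
\partial_\tau W=\frac{(A\circ\Theta)P'}{1+P_d}=:AP'+N(z),\qquad P+\sum_{l\le n}P_l\,dW_l=dH,
\end{equation}
for some $C^1$ function $H$ supported in $K$. Here $N(z)$ is a smooth pointwise function of $(x,\tau,z)$ for $|z|\le1/2$. It vanishes to second order at $z=0$ and is supported in $K$.

{\em Removing the loss of derivatives.}
The form $\omega:=\sum_lP_l\,dW_l$ is one derivative rougher than $z$, but its exterior derivative is no rougher than $\omega$. We exploit this as G\"unther \cite{gunther} did for isometric embeddings. Lemma~\ref{lem:kernel}, applied on $K$, gives $\omega=dh+q$, where $h:=\sum_{i\ge1}T_i\omega_i$ and
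\[
q_j:=T_0\omega_j+\sum_{\nu,l}\sum_{i\ge1}k_i^\nu*\big(\partial_i(\chi_\nu P_l)\,\partial_jW_l-\partial_j(\chi_\nu P_l)\,\partial_iW_l\big).
\]
Both $h$ and $q$ are supported in $K$. Moreover, $q$ is obtained by applying an operator of gain $1$ to $\Pi(z):=(z,Dz)\otimes(z,Dz)$.

{\em The fixed point.}
Given $z$, put $E:=N(z)-Aq'$ and $\eta:=R(w-\int E\,d\tau)$, and define
\[
\cT(z):=\Big(\int_{-\infty}^\tau(A\nabla_x\eta+E),\ \ d\eta-q\Big).
\]
The integrand and the second component are supported in $K$. We can write
\[
\cT(z)=L_0w+L_1N(z)+L_2\Pi(z),
\]
where $L_0,L_1$ have gain $0$ and $L_2$ has gain $1$. On the ball $\|z\|_{1+\beta}\le\eps\le1/2$,
\[
\|N(z)-N(\tilde z)\|_{1+\beta}+\|\Pi(z)-\Pi(\tilde z)\|_\beta\le C\eps\|z-\tilde z\|_{1+\beta}.
\]
If $\eps$, and then $\delta$, are small enough, $\cT$ is a contraction of this ball. The iterates $z_k:=\cT^k(0)$ converge to a fixed point.

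At the fixed point, $P=d\eta-q$ and $\partial_\tau W=A\nabla_x\eta+E=AP'+N(z)$. So \eqref{system} holds with $H:=\eta+h$. Also, $W=0$ when $x\notin D$ or $\tau\le\tau_-$, and Lemma~\ref{lem:linear} gives $W=w$ when $\tau\ge\tau_+$. Since $DW$ is small, $\Theta$ is a diffeomorphism of $\R^d$, and it preserves $K$. Let $\xi:=H\circ\Theta^{-1}$. The second equation in \eqref{system} reads $dH=P\cdot d\Theta$, that is,
\begin{equation}\label{gradxi}
\nabla\xi=P\circ\Theta^{-1}.
\end{equation}
The first equation then says that $\tau\mapsto x+W(x,\tau)$ solves \eqref{ode}.

{\em Regularity.}
By \eqref{gradxi}, $\xi$ has one more derivative than $z$. It thus suffices to show that $(z_k)$ is bounded in $C^{m+1+\alpha}$ whenever $w$ is in that class, with $\eps$ independent of $m$. Each $z_k$ belongs to that class, and we argue by induction on $m$. From $\|uv\|_\alpha\le C(\|u\|_0\|v\|_\alpha+\|u\|_\alpha\|v\|_0)$ we get
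\[
\|z_{k+1}\|_{1+\alpha}\le C\|w\|_{1+\alpha}+C\eps\|z_k\|_{1+\alpha},
\]
which settles $m=0$ if $C\eps\le1/4$. For a multi-index $\mu$ of order $m\ge1$, commuting $\partial^\mu$ with the operators gives
\[
\partial^\mu z_{k+1}=L_1\big(DN(z_k)\,\partial^\mu z_k\big)+L_2\big(D\Pi(z_k)\,\partial^\mu z_k\big)+E_k .
\]
Here $DN$ and $D\Pi$ are the linearizations in $z$. The norm $\|E_k\|_{1+\alpha}$ is controlled by $\|w\|_{m+1+\alpha}$ and $\|z_k\|_{m+\alpha}$, hence bounded. The other two terms have $C^{1+\alpha}$ norm at most
\[
C\eps\|\partial^\mu z_k\|_{1+\alpha}+C\|z_k\|_{1+\alpha}\|\partial^\mu z_k\|_1 .
\]
This $C$ does not depend on $m$, so we may assume $C\eps\le1/4$. Now use $\|v\|_1\le\theta\|v\|_{1+\alpha}+C_\theta\|v\|_0$ with $\theta$ small, and the boundedness of $\|z_k\|_{1+\alpha}$ and $\|\partial^\mu z_k\|_0$. We obtain $\|\partial^\mu z_{k+1}\|_{1+\alpha}\le\frac12\|\partial^\mu z_k\|_{1+\alpha}+C'$ with $C'$ independent of $k$, which completes the induction.
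\end{proof}

\begin{prp}\label{prp:isotopic}
Let $r\in(2,\infty]$ be a non-integer. For every $I$, each $C^{r-1}$ diffeomorphism $\phi$ of $M$ isotopic to the identity is the transfer map of a $C^r$ modification over $I$.
\end{prp}

\begin{proof}
Let $\alpha$ be the fractional part of $r$, or $1/2$ if $r=\infty$, and let $\beta:=\alpha/2$. Split $I$ into two halves, and take $f_0$ from Lemma~\ref{lem:rich} over the lower half. By mollification and Lemma~\ref{lem:dense}, there are smooth modifications $g_k$ over the upper half such that $\sigma_k:=\Psi_{g_k}\circ\Psi_{f_0}$ tends to $\phi$ in $C^1$ and is bounded in $C^{1+\alpha}$. (Note that $\Psi_{f_0}\in\Diff_0(M)$ by construction.)

We now fragment $\sigma_k^{-1}\circ\phi$ in the usual way. Using a smooth metric on $M$, write it as $x\mapsto\exp_xv(x)$. Take a partition of unity $(\chi_j)$ subordinate to the interiors of the $D_j$, and put
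\[
\Phi_j(x):=\exp_x\Big(\sum_{i\le j}\chi_i(x)v(x)\Big),\qquad\phi_j:=\Phi_j\circ\Phi_{j-1}^{-1}.
\]
For large $k$, $\phi_j$ is a $C^{r-1}$ diffeomorphism supported in the interior of $D_j$, and $\sigma_k^{-1}\circ\phi=\phi_J\circ\dots\circ\phi_1$. As $k\to\infty$, each $\phi_j$ tends to the identity in $C^1$ and stays bounded in $C^{1+\alpha}$. By interpolation it converges in $C^{1+\beta}$.

Fix a large $k$. In the flow coordinates of $f_0$, apply Lemma~\ref{lem:local} on each $D_j\times I_j$ with $w=\phi_j-{\rm id}$. Stacking the results gives a $C^r$ modification of $f_0$ with flow map $\psi_{f_0}\circ\sigma_k^{-1}\circ\phi$. It is also a modification of $f$ over the lower half of $I$, with transfer map $\Psi_{f_0}\circ\sigma_k^{-1}\circ\phi$. Stacking it with $g_k$ gives $\phi$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:all}]
Let $I=(t',s')$, and let $\psi_f^{-1}\circ\phi$ be isotopic to $\sigma$, with a pseudo-isotopy $\Xi$ from the identity to $\sigma$ placed on $M\times[t',s']$. Then $f_1:=\tau\circ\Xi^{-1}$, extended by $f$, is a smooth modification over $I$. The fields $\Xi_*\partial_\tau$ and $\nabla f_1/|\nabla f_1|^2$ both increase $f_1$ at unit speed, and so do their convex combinations. The flows of these combinations give an isotopy from $\sigma$ to $\Psi_{f_1}$. Hence $\psi_{f_1}^{-1}\circ\phi$ is isotopic to the identity. Proposition~\ref{prp:isotopic}, applied to $f_1$, gives a $C^r$ modification $\tilde g$ of $f$ over $I$ with $\psi_{\tilde g}=\phi$.

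It remains to normalize. On a connected component $\cS'$ of $\{t'\le f\le s'\}$, let $V_{\tilde g}(\tau)$ be the volume of $\cS'\cap\{\tilde g\ge\tau\}$, and define $V_f$ likewise. The level sets of $\tilde g$ are locally graphs of functions that are jointly $C^r$ in position and level, so a partition of unity shows that $V_{\tilde g}$ is $C^r$. Its derivative is negative by the coarea formula, and it equals $V_f$ near $t'$ and $s'$. Set $g:=V_f^{-1}\circ V_{\tilde g}\circ\tilde g$ on each $\cS'$, and $g:=f$ elsewhere. This is a $C^r$ modification with the same gradient lines as $\tilde g$. It is equimeasurable with $f$ on each $\cS'$, and in particular it is a density.

At levels outside $I$, the upper level sets of $f$ and $g$ coincide. At a level $\tau\in I$, both retract along gradient lines onto $\{f\ge s'\}$. A cluster of $g$ at that level consists of one component of $\{f\ge s'\}$ and of the sets $\cS'\cap\{g\ge\tau\}$ for the $\cS'$ adjacent to it, and similarly for $f$. This gives a bijection preserving level and inclusion. Equimeasurability shows that it preserves volume and probability.
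\end{proof}

\subsection{Proof of Theorem~\ref{thm:few}}

Here $n\ge2$ and $r\ge3$ is an integer. Let $\iota:Q\to\cL_t$ be a smooth local parameterization, where $Q\subset\R^n$ is a closed ball centered at $0$. For $i=0,\dots,r$, define a vector and a linear form by
\[
e_i:=(1,i,0,\dots,0),\qquad \kappa_i(x):=x_2-ix_1,
\]
so that $\kappa_i(e_j)=j-i$. Let $\cD:=\partial_{e_2}\cdots\partial_{e_r}$, an operator of order $r-1$.

For $v$ continuous on $Q$, let $[v]_i\in[0,\infty]$ be the least constant such that
\[
\Big|\int v(x)\,\pi(x)\,h'(\kappa_i(x))\,dx\Big|\le[v]_i\,\|\pi\|_1\,\|h\|_0
\]
for all $\pi\in C_c^\infty(Q^\circ)$ and all bounded smooth $h:\R\to\R$. (Recall that $\|\cdot\|_1$ is the $C^1$ norm.) For $u\in C^{r-1}(Q)$, define
\[
\cN(u):=\inf_{\ell\in C^0(Q)}\Big\{\|\ell\|_0+\sum_{i=1}^r[\ell]_i+[\cD u-\ell]_0\Big\}.
\]
Integration by parts in $x_2$ shows that $[v]_i<\infty$ for $v\in C^1$. In particular, $\cN(u)<\infty$ for smooth $u$.

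\begin{lem}\label{lem:hidden}
If $g$ is as in Theorem~\ref{thm:few} and $u$ is a Euclidean component of $\psi_g\circ\iota$, then $\cN(u)<\infty$.
\end{lem}

\begin{proof}
We start with two facts about $C^1$ functions $a,b$. Both identities below follow from integration by parts when $b$ is smooth, and then by approximation.

(i) If $\kappa_i(e)=0$, then $[a\,\partial_eb]_i\le C\|a\|_1\|b\|_1$. Indeed, $H:=h\circ\kappa_i$ satisfies $\partial_eH=0$ and $\partial_{x_2}H=h'\circ\kappa_i$, so
\[
\int a\pi\,\partial_eb\,\partial_{x_2}H=\int H\,\big(\partial_e(a\pi)\,\partial_{x_2}b-\partial_{x_2}(a\pi)\,\partial_eb\big).
\]

(ii) If $a,b\in C^1(Q\times[t,s])$, then $\int_t^sa\,\partial_\tau b\,d\tau$ is $C^1$ on $Q$. Indeed, its gradient is
\[
\int_t^s(\nabla_xa\,\partial_\tau b-\partial_\tau a\,\nabla_xb)\,d\tau+\big(a\nabla_xb\big)\Big|_{\tau=t}^{\tau=s}.
\]

Let $F:=\nabla g/|\nabla g|^2$ and $X(x,\tau):=\zeta^g_{\iota(x)}(\tau-t)$, both of class $C^{r-1}$. The $d\times d$ Jacobian matrix $Y:=DX$ solves $\partial_\tau Y=DF(X)Y$. It is invertible at $\tau=t$, hence everywhere, and it is $C^1$ because $r\ge3$. Regard the $e_i$ as vectors of $\R^n\times\R$. The chain rule gives
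\[
\partial_\tau\cD X=DF(X)\,\cD X+B\cdot(D^{r-1}\nabla g)(X)[Ye_2,\dots,Ye_r]+E_1,
\]
where $B$ is the derivative of $p\mapsto p/|p|^2$ at $\nabla g(X)$. The remainder $E_1$ involves derivatives of $g$ of order at most $r-1$ and of $X$ of order at most $r-2$. Thus $B$ and $E_1$ are $C^1$. Put
\[
T[v_1,\dots,v_r]:=D^rg(X)[Yv_1,\dots,Yv_r].
\]
Variation of constants, with fundamental matrix $Y$, yields
\begin{equation}\label{duhamel}
\cD u=\int_t^sT[Z,e_2,\dots,e_r]\,d\tau+E,\qquad E\in C^1(Q).
\end{equation}
Explicitly, if $u=\lambda\cdot X(\cdot,s)$, then $Z=Y^{-1}B^\top Y^{-\top}Y(\cdot,s)^\top\lambda$, which is $C^1$.

The tensor $T$ is symmetric, and this is where we use that the flow is a gradient flow. For constant vectors $v_1,\dots,v_r$ and for {\em each} $l$, the function $T[v_1,\dots,v_r]$ is a finite sum of terms $a\,\partial_{v_l}b$ with $a,b\in C^1$. Here $b$ is a derivative of $g$ of order $r-1$ composed with $X$, and $a$ is a polynomial in the entries of $Y$.

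Expand $Z$ in the basis of $\R^d$ formed by $e_1$, $e_0$, the coordinate vectors of $x_3,\dots,x_n$, and that of $\tau$. Let $Z^1$ be the coefficient of $e_1$, and set
\[
\ell:=\int_t^sZ^1\,T[e_1,\dots,e_r]\,d\tau .
\]
This function is continuous, and (i) with $e=e_i$ gives $[\ell]_i<\infty$ for $i=1,\dots,r$. Consider the other terms of \eqref{duhamel}. Those from $e_0$ and from $x_3,\dots,x_n$ have $[\,\cdot\,]_0<\infty$ by (i), since $\kappa_0$ vanishes on these vectors. The term from $\tau$ is $C^1$ by (ii), and so is $E$. Hence $[\cD u-\ell]_0<\infty$.
\end{proof}

Next we show that the $C^{r-1}$ norm does not control $\cN$. The construction is in the spirit of the proofs of Ornstein's non-inequality by laminates \cite{CFM} and by Riesz products \cite{KW}.

\begin{lem}\label{lem:riesz}
For every integer $m\ge1$ and every open ball $Q'\subset Q$, there are $w\in C_c^\infty(Q')$ and a continuous linear functional $\Lambda$ on $C^{r-1}(Q)$ such that
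\[
\|w\|_{r-1}\le C,\qquad\Lambda(w)\ge m,\qquad|\Lambda(u)|\le3\,\cN(u)\quad\text{for all }u,
\]
where $C$ does not depend on $m$.
\end{lem}

\begin{proof}
Let $c_i:=(-1)^i\binom ri$. The tensor $\kappa_i^{\otimes(r-1)}$ is a polynomial of degree $r-1$ in $i$, so its $r$th difference vanishes:
\begin{equation}\label{cycle}
\sum_{i=0}^rc_i\,\kappa_i^{\otimes(r-1)}=0 .
\end{equation}
Choose smooth $1$-periodic functions $\vartheta:\R\to[0,1]$ with mean $1/2$ and $\varpi\ge0$ with mean $1$, such that $\vartheta=1$ on $\supp\varpi$. Let $h$ be periodic with $h^{(r-1)}=2\vartheta-1$. Choose $\chi_0,\pi_0\in C_c^\infty(Q')$ with $0\le\chi_0\le1$, $\pi_0\ge0$, $\int\pi_0=1$, and $\chi_0=1$ on $\supp\pi_0$.

Let $L:=m(r+1)$. For $j=1,\dots,L$, let $i=i(j)$ be the residue of $j$ modulo $r+1$. For frequencies $\lambda_j$ to be chosen, put
\[
\chi_j:=\chi_{j-1}\,\vartheta(\lambda_j\kappa_i),\qquad
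\pi_j:=\pi_{j-1}\,\varpi(\lambda_j\kappa_i),\qquad
w_j:=c_i\lambda_j^{1-r}\chi_{j-1}\,h(\lambda_j\kappa_i).
\]
Note that $\chi_j\pi_j=\pi_j$. Also put
\begin{align*}
a_j&:=2\chi_j-\chi_{j-1}=\chi_{j-1}\cdot(2\vartheta-1)(\lambda_j\kappa_i),\\
b_j&:=\pi_j-\pi_{j-1}=\pi_{j-1}\cdot(\varpi-1)(\lambda_j\kappa_i).
\end{align*}
The functions $2\vartheta-1$ and $\varpi-1$ have mean zero, and their product has mean one. Given $\eps>0$, we can therefore choose $\lambda_1,\lambda_2,\dots$ successively so large that
\begin{itemize}
\item[(a)] $\|w_j\|_{r-2}\le\eps$ and $\|D^{r-1}w_j-c_ia_j\kappa_i^{\otimes(r-1)}\|_0\le\eps$;
\item[(b)] $|\int b_j|\le\eps$, $|\int a_jb_j-\int\pi_{j-1}|\le\eps$, and $|\int a_lb_j|+|\int a_jb_l|\le\eps$ for all $l<j$;
\item[(c)] $|\int vb_j|\le\eps\,[v]_{i(j)}$ for all continuous $v$.
\end{itemize}
Indeed, (a) follows from Leibniz's rule and (b) from the Riemann--Lebesgue lemma. For (c), note that $(\varpi-1)(\lambda_j\,\cdot)$ has an antiderivative of size $O(1/\lambda_j)$. We take $\eps\le1/L$, so that $|\int\pi_j-1|\le L\eps\le1$. Define
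\[
w:=\sum_{j=1}^Lw_j,\qquad\Lambda(u):=\sum_{j:\,i(j)=0}\int\cD u\;b_j .
\]

{\em Bound on $w$.}
At each point, $\chi_j$ is non-increasing in $j$ and lies in $[0,1]$, so $\sum_j|a_{j+1}-a_j|\le3$. By \eqref{cycle}, the partial sums of $c_{i(j)}\kappa_{i(j)}^{\otimes(r-1)}$ are periodic in $j$ and vanish at $j=L$. Summation by parts and (a) give $\|w\|_{r-1}\le C$.

{\em Value at $w$.}
By (a), $\cD w$ is uniformly within $O(\eps)$ of $\sum_lp_{i(l)}a_l$, where $p_i:=c_i\prod_{j=2}^r(j-i)$ and the implied constants may depend on $m$. We have $p_0=r!$, and exactly $m$ indices satisfy $i(j)=0$. Since $\int|b_j|\le4$, (b) gives $\Lambda(w)=m\,r!+O(\eps)$. This is at least $m$ if $\eps$ is small enough.

{\em Bound on $\Lambda$.}
The $b_j$ sum to $\pi_L-\pi_0$. So for every continuous $\ell$,
\[
\Lambda(u)=\int\ell\,(\pi_L-\pi_0)-\sum_{i(j)\ne0}\int\ell\,b_j+\sum_{i(j)=0}\int(\cD u-\ell)\,b_j .
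\]
The first term is at most $3\|\ell\|_0$ in absolute value. By (c), the others contribute at most $\sum_{i\ge1}[\ell]_i+[\cD u-\ell]_0$.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{thm:few}]
For an integer $k$, let $\mathcal E_k$ be the set of $C^{r-1}$ diffeomorphisms $\phi:\cL_t\to\cL_s$ such that $\cN(u)\le k$ for every component $u$ of $\phi\circ\iota$. By Lemma~\ref{lem:hidden}, each flow map lies in some $\mathcal E_k$. It suffices to show that $\mathcal E_k$ is nowhere dense.

Smooth diffeomorphisms are dense, so fix one, $\phi_0$. Near $\phi_0(\iota(0))$, some $n$ of the Euclidean coordinates form a chart of $\cL_s$. Let $u_0$ be one of the corresponding components of $\phi_0\circ\iota$, and let $Q'$ be a small ball around $0$. Take $w$ and $\Lambda$ from Lemma~\ref{lem:riesz}. Define $\phi$ by replacing $u_0$ with $u_0+\eps w$ in this chart. Then $\phi$ is within $C\eps$ of $\phi_0$ in $C^{r-1}$, with $C$ independent of $m$, and so is a diffeomorphism for small $\eps$. For fixed $\eps$ and large $m$,
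\[
\Lambda(u_0+\eps w)\ge\eps m-3\,\cN(u_0)>3k .
\]
Since $\Lambda$ is continuous, a whole neighborhood of $\phi$ is disjoint from $\mathcal E_k$.
\end{proof}

\section{FINER RESULTS}\label{sec:finer}

The obstruction above needs two independent directions within a level set. In the plane it disappears.

\begin{thm}\label{thm:plane}
If $d=2$, the conclusions of Theorem~\ref{thm:all} hold for every $r\in[2,\infty]$.
\end{thm}

\begin{proof}
Let $r\ge2$ be an integer. Only Proposition~\ref{prp:isotopic} needs a new proof, as the end of the proof of Theorem~\ref{thm:all} is valid for all $r\ge2$. Call a map {\em attainable} if it is the transfer map of a $C^r$ modification over every $I$. By stacking, attainable maps are closed under composition. They include $\Diff_0(M)$, by the case $r=\infty$. By smooth approximation and the fragmentation used in Proposition~\ref{prp:isotopic}, it is enough to attain a $C^{r-1}$ diffeomorphism $\phi$ supported in an open arc. We write the component of $M$ containing that arc as $\R/2\mathbb Z$, with $\phi$ supported in $(0,1)$.

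Take a smooth non-decreasing $\theta(\tau)$ going from $0$ to $1$, with $\theta'$ compactly supported in $I$. For $x\in[0,1]$, with subscripts denoting derivatives, put
\[
y:=x+\theta(\tau)(\phi(x)-x),\qquad\Theta(x,\tau):=(y,\tau),\qquad a:=A\circ\Theta>0,\qquad c:=\frac{y_xy_\tau}{a+y_\tau^2}.
\]
Then $\Theta$ is a $C^{r-1}$ diffeomorphism. The function $c$ is compactly supported in $(0,1)\times I$, and $\partial_\tau^jc\in C^{r-2}$ for all $j\ge0$.

Let $H$ solve the transport equation
\[
H_x=cH_\tau,\qquad H(0,\tau)=\tau .
\]
Its characteristics solve $d\tau/dx=-c$, an equation that is smooth in the unknown $\tau$. Hence $H_\tau>0$ and every $\partial_\tau^jH$ is $C^1$. From $\partial_x\partial_\tau^jH=\partial_\tau^j(cH_\tau)$ we deduce, by induction on the order of smoothness, that every $\partial_\tau^jH$ is $C^{r-1}$. The function $g:=H\circ\Theta^{-1}$ satisfies
\[
(g_x,g_\tau)\circ\Theta=\frac{H_\tau}{a+y_\tau^2}\,(y_\tau,a).
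\]
The right-hand side is $C^{r-1}$, so $g$ is $C^r$. The same formula shows that $g_\tau>0$ and that $\tau\mapsto y(x,\tau)$ solves \eqref{ode}.

We have $g=\tau$ near $x=0$, and $g=H(1,\tau)$ near $x=1$. The latter function is smooth and equals $\tau$ outside a compact subset of $I$. For $x\in[1,2]$, set
\[
g(x,\tau):=(1-\chi(x))H(1,\tau)+\chi(x)\tau,
\]
where $\chi$ is smooth with values in $[0,1]$, equal to $0$ near $1$ and to $1$ near $2$. Set $g:=f$ elsewhere. This is a $C^r$ modification over $I$ with $g_\tau>0$. Its transfer map is $\phi\circ\sigma$, where $\sigma$ is a smooth diffeomorphism supported in $(1,2)$. Carrying out the construction in the upper half of $I$, and attaining $\sigma^{-1}$ in the lower half, we attain $\phi$.
\end{proof}

\end{document}
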